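\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\Prob}{\mathbf P}
\newcommand{\Q}{\mathbf Q}
\newcommand{\F}{\mathcal F}
\newcommand{\A}{\mathcal A}
\newcommand{\C}{\mathcal C}
\newcommand{\T}{\mathcal T}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\osc}{osc}

\title{Exponential turnpikes for optimal portfolios in Markov-modulated models with irreducible hidden regimes}
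\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study long-horizon portfolio choice in pure-jump and jump-diffusion markets modulated by an irreducible finite-state Markov chain that the investor need not observe. Interest rates are positive, portfolio proportions range over a fixed convex set that is solvent in every regime, and a moment condition keeps the problem well posed. For power utility we prove that the normalized value function and the optimal wealth converge exponentially fast to horizon-free limits, uniformly in the prior. Neither stability of the filter nor nondegeneracy of the observations is required. The convergence extends, without a rate, to regularly varying utilities that need not be concave. The proof combines a two-sided duality bound with a contraction estimate for exterior squares of likelihood matrices.
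\end{abstract}

\section{Introduction}

This paper determines how an investor with a distant horizon behaves in a Markov-modulated market whose regime she cannot see. Our starting point is the pure-jump model of L\'opez and Serrano \cite{LS}, in which the stock jumps at the switching times of a finite Markov chain. It was introduced to allow more than the two regimes of the jump-telegraph model \cite{LR}. The analysis in \cite{LS} assumes that the jump intensity, in the filtration of the jumps, is that of the current regime, and verifies this for two regimes. With three regimes the assumption can fail, because a jump shows that the chain has moved but not where it has gone (Example \ref{ex:three}). The general model is therefore one of partial information. Moreover, the power utility solution in \cite{LS} requires an identity between the parameters. Without it the optimal portfolio depends in general on the horizon, and one would like to know whether this dependence fades, and how fast.

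Finite-horizon problems with a hidden regime were studied by Sass and Haussmann \cite{SH} and Nagai and Runggaldier \cite{NR} for diffusions, and by B\"auerle and Rieder \cite{BR} for a hidden jump intensity. Tamura and Watanabe \cite{TW} solve the ergodic control problem for the Wonham filter. B\"auerle and Grether \cite{BG} find the long-horizon limit of the optimal portfolio when the unknown drift is constant, and ask for the corresponding analysis of hidden Markov models. Ergodic risk-sensitive control of partially observed chains is treated in \cite{FH,CH} under positivity or reachability conditions on transitions and signals.

Limit theorems for long-horizon portfolios are called turnpike theorems. They are classical for independent returns \cite{HR} and for complete markets \cite{DRB}. Guasoni, Kardaras, Robertson and Xing \cite{GKRX} prove convergence to a long-run portfolio for one observed diffusion factor, and name several state variables and jumps as directions for further work. Robertson and Xing \cite{RX} treat several nondegenerate diffusion factors. Rates in diffusion models appear in \cite{BZ,Rates}. In our problem the state variable is the filter. It may be completely degenerate, and it may never forget its initial value, even though the chain is irreducible \cite{Ka}.

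Our main result, Theorem \ref{main}, shows that irreducibility is nevertheless the only ergodicity condition needed. Assume that portfolio proportions lie in a fixed convex set that is solvent in every regime, and that the moment condition \eqref{moment} holds. Let $x^\alpha v_T(p)/\alpha$ be the value function for horizon $T$ and prior $p$, where $\alpha<1$ and $\alpha\ne0$. Then
\[
e^{-\rho T}v_T(p)=c_*h(p)+O(e^{-\kappa T})
\]
uniformly in $p$, and the optimal wealth at time $t$ approaches a horizon-free process at the rate $e^{-\kappa(T-t)}$. The portfolios converge too whenever this process is generated by a portfolio, for instance when the constraint set is compact. To our knowledge, no earlier turnpike theorem covers this class of markets, even without a rate.

The proof has two ingredients. The first is a bound on the nonlinear Bellman operator by two linear ones, taken under the myopic probability of \cite{KS,GKRX}; the two bounds agree to first order. The second is that predictions of future observations merge even when filters do not. This is an idea of Blackwell and Dubins \cite{BD}, used in filtering by van Handel \cite{vH}. We measure merging by exterior squares, a device from the theory of random matrix products that Benoist, Fraas, Pautrat and Pellegrini \cite{BFPP} apply to quantum trajectories. The main step is to show that merging is exponential under the myopic probabilities, although these are known only implicitly and may become singular to the physical law as the horizon grows. A small-set argument of weak Harris type \cite{HMS} then applies.

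Section 2 sets up the market and the optimization problem. Section 3 develops the duality bounds and states the main result, whose central part is proved in Section 4. Section 5 gives an equation for the limiting portfolio in the pure-jump model, and treats regularly varying utilities and the consumption problem of \cite{LS}.

\section{Market model, wealth equation and portfolio problem}

Let $\eps(\cdot)$ be a Markov chain on $\{0,\dots,m-1\}$ and $\gamma(dy,dt)$ a marked point process with Euclidean mark space $E$. They evolve together as follows. In regime $i$, an event with mark in $dy$ that takes the chain to $j$ occurs at rate $\Lambda_{ij}(dy)$. Here $\Lambda_{ij}$ is a finite measure and $j=i$ is allowed. In addition, the chain moves to $j\neq i$ without an event at rate $q_{ij}\geq0$. Put $\Lambda_i=\sum_j\Lambda_{ij}$.

The money account is $B_t=\exp\int_0^tr_{\eps(s)}ds$, with $r_*:=\min_ir_i>0$. There are $n$ stocks, with cumulative excess returns
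\[
R_t=\int_0^t\tilde\mu_{\eps(s)}\,ds+\int_0^t\sigma_{\eps(s)}\,dW_s+\int_0^t\!\int_Ef(y)\,\gamma(dy,ds),\qquad \tilde\mu_i:=\mu_i-r_i\one .
\]
Here $W$ is a Brownian motion independent of $(\eps,\gamma)$, the matrices $\sigma_i$ may vanish, and $f:E\to\R^n$ is integrable for each $\Lambda_i$. The model of \cite{LS} has $n=1$, $\sigma_i=0$ and $q_{ij}=0$. Its regime-dependent jump sizes are covered by including the jump size in the mark.

The investor observes $(\ln B,R,\gamma)$. Let $(\F_t)$ be the canonical filtration on the space of these paths, and $\Prob_i$ their law when $\eps(0)=i$. For a row vector $z\in\R^m$ put $\Prob_z=\sum_iz_i\Prob_i$ and $|z|=\sum_i|z_i|$. Let $\Sigma$ be the simplex of priors, $e_i$ its vertices and $\bar p$ the uniform prior. We write $[z]=z/|z|$ for $z\ge0$, $z\ne0$. Our reference measure is $\Prob:=\Prob_{\bar p}$, with expectation $\E$.

Fix $\alpha<1$, $\alpha\neq0$, and a convex set $K\subset\R^n$ containing $0$. The following assumptions hold throughout.

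\begin{assumption}\label{A1}
The chain $\eps(\cdot)$ is irreducible.
\end{assumption}

\begin{assumption}\label{A2}
For all $i$ and $\pi\in K$ we have $1+\pi\cdot f>0$, $\Lambda_i$-a.e. Moreover, for some $\beta\in(\max\{\alpha,0\},1)$ and all $i$,
\begin{equation}\label{moment}
\sup_{\pi\in K}\Bigl\{\pi\cdot\tilde\mu_i-\frac{1-\beta}2|\sigma_i^\top\pi|_2^2+\frac1\beta\int_E\bigl[(1+\pi\cdot f)^\beta-1\bigr]d\Lambda_i\Bigr\}<\infty .
\end{equation}
\end{assumption}

Condition \eqref{moment} holds if $K$ is bounded, if $\sigma_i\sigma_i^\top$ is invertible, or if $n=1$ and $\Lambda_i(\tilde\mu_if<0)>0$. The last condition says that some jumps go against the drift. The letters $c,C,\kappa$ denote positive constants that depend only on the model and on $\alpha$, and may change from line to line.

\begin{example}\label{ex:three}
In the model of \cite{LS}, let regime $0$ lead to $1$ or $2$ with equal probability. Let these two regimes have the same $(r,\mu)$ and return to $0$ at rates $\lambda_1\ne\lambda_2$. Start in regime $0$. At time $s$ after the first jump, if no second jump has occurred, the observed intensity is
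\[
\frac{\lambda_1e^{-\lambda_1s}+\lambda_2e^{-\lambda_2s}}{e^{-\lambda_1s}+e^{-\lambda_2s}}.
\]
It equals neither $\lambda_1$ nor $\lambda_2$, so Assumption 1 of \cite{LS} fails.
\end{example}

\begin{remark}
If all regimes have the same set of solvent proportions, we may take that set as $K$, and the problem is unconstrained. Constraints that depend on an observed label, such as the sign of the drift in a pure-jump model, are also covered: use one copy of the stock for each label, with zero excess return while that label is not current. We do not treat constraints that vary with the support of the filter in other ways.
\end{remark}

Let $\A(p)$ be the set of predictable $K$-valued processes $\pi$ with $\int_0^t|\pi_s|_2^2ds<\infty$ for all $t$, $\Prob_p$-a.s. The wealth from unit capital is the positive solution of
\[
dV^\pi_t=V^\pi_{t-}\bigl(r_{\eps(t)}\,dt+\pi_t\cdot dR_t\bigr),\qquad V_0^\pi=1 .
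\]
By It\^o's formula and \eqref{moment}, $e^{-Ct}(V_t^\pi)^\beta$ is a supermartingale. In particular,
\begin{equation}\label{beta}
\E_p(V_t^\pi)^\beta\le e^{Ct}.
\end{equation}
Wealth processes form a convex set, since $sV^\pi+(1-s)V^{\pi'}$ is generated by a predictable convex combination of $\pi$ and $\pi'$. We call $(1-s)V^\pi+sB$, with $s\in(0,1]$, a \emph{cushioned} wealth. The problem is
\begin{equation}\label{problem}
\frac{v_T(p)}\alpha:=\sup_{\pi\in\A(p)}\E_p\Bigl[\frac{(V_T^\pi)^\alpha}\alpha\Bigr].
\end{equation}
In any such problem, a strategy is \emph{$\eta$-optimal} if its value differs from the supremum by at most $\eta$ times the modulus of the supremum.

Let $\A$ be the set of bounded predictable $K$-valued processes. Given $\pi\in\A(p)$, replace it by $\pi\one_{\{|\pi|_2\le k\}}$, cushion the wealth, and let $k\to\infty$ and then $s\to0$. The wealth converges in probability, and by Fatou's lemma no expected utility is lost. So suprema may be taken over $\A$, or over its cushioned members. The estimates below pass from $\A$ to $\A(p)$ in the same way, and we prove them for $\A$.

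The \emph{likelihood matrix} $M_t$ has as $(i,j)$ entry the $\Prob$-density on $\F_t$ of the measure $\Prob_i(\,\cdot\,,\eps(t)=j)$. Its entries are nonnegative and sum to $m$. The density of $\Prob_p$ on $\F_t$ is $|pM_t|$, and the filter is $p_t=[pM_t]$. Split a path into its part $\omega$ up to time $t$ and its later increments $\omega'$. The Markov property gives
\begin{align}
\Prob_z(d\omega,d\omega')&=\Prob(d\omega)\,\Prob_{zM_t(\omega)}(d\omega'),\label{split}\\
M_{t+s}(\omega,\omega')\,\Prob(d\omega,d\omega')&=M_t(\omega)M_s(\omega')\,\Prob(d\omega)\Prob(d\omega')\quad\text{on }\F_{t+s}.\label{cocycle}
\end{align}
Let $\|z\|$ be the total variation norm of $\Prob_z$ on the whole path space, and $\mathcal N=\{z:\|z\|=0\}$. By \eqref{split}, $\|z\|=\E\|zM_t\|$. We may therefore take $M_t$ with values in
\[
\mathcal M:=\{A\in\R_+^{m\times m}:\ \mathcal NA\subset\mathcal N\},
\]
which is a closed cone and is stable under products. Below, ``homogeneous'' means positively homogeneous of degree one.

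\begin{lemma}\label{dpp}
Let $U:(0,\infty)\to\R$ be continuous and nondecreasing, with $U(x)/(1+x^\beta)$ bounded above. Let $\Phi:\mathcal M\to\R_+$ be continuous and homogeneous, and put
\[
\mathcal U_s(x,A)=\sup_{\pi\in\A}\E[U(xV_s^\pi)\Phi(AM_s)].
\]
Then, for all $\pi\in\A$,
\begin{equation}\label{cond}
\E[U(xV^\pi_{t+s})\Phi(AM_{t+s})\mid\F_t]\le\mathcal U_s(xV_t^\pi,AM_t),
\end{equation}
and $\mathcal U_{t+s}(x,A)=\sup_{\pi\in\A}\E[\mathcal U_s(xV_t^\pi,AM_t)]$.
\end{lemma}

\begin{proof}
For cushioned $V$, the map $(x,A)\mapsto\E[U(xV_s)\Phi(AM_s)]$ is lower semicontinuous by Fatou's lemma. So $\mathcal U_s$ is lower semicontinuous and, by the Lindel\"of property, is the supremum of countably many of these maps, say $\phi_1,\phi_2,\dots$

For fixed $\omega$, the process $\pi^\omega_u(\omega')=\pi_{t+u}(\omega,\omega')$ belongs to $\A$. For a.e.\ $\omega$, we have $V^\pi_{t+s}(\omega,\omega')=V_t^\pi(\omega)V_s^{\pi^\omega}(\omega')$ almost surely under the conditional law of $\omega'$. Indeed, the corresponding identity for stochastic integrals is clear for simple integrands and extends by a monotone class argument. Now \eqref{cocycle} and the homogeneity of $\Phi$ give \eqref{cond}.

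Conversely, follow a cushioned wealth $V$ up to time $t$, and then the strategy that attains $\max_{l\le k}\phi_l(xV_t,AM_t)$. This is a member of $\A$. Monotone convergence in $k$ gives $\mathcal U_{t+s}(x,A)\ge\E[\mathcal U_s(xV_t,AM_t)]$, and Fatou's lemma removes the cushion.
\end{proof}

\section{Martingale approach and main result}

For a bounded $\F_t$-measurable weight $\xi\ge0$, define
\[
J_t(\xi):=\alpha\sup_{\pi\in\A}\E\bigl[\xi(V^\pi_t)^\alpha/\alpha\bigr].
\]
Thus $J_t$ is a supremum of linear functionals if $\alpha>0$, and an infimum if $\alpha<0$. It is finite, monotone and homogeneous, and $v_T(p)=J_T(|pM_T|)$. For all $t$ and $\delta>0$,
\begin{equation}\label{lower}
\inf\{J_t(\xi):\ 0\le\xi\le m,\ \E\xi\ge\delta\}>0 .
\end{equation}
For $\alpha>0$, take $\pi=0$. For $\alpha<0$, use \eqref{beta} to choose $k$ with $\Prob(V_t^\pi>k)\le\delta/(2m)$ for all $\pi$; then $J_t(\xi)\ge k^\alpha\delta/2$.

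Two exponents will be used throughout:
\[
a:=\min\Bigl\{1,\frac1{1-\alpha}\Bigr\},\qquad b:=\max\Bigl\{1,\frac1{1-\alpha}\Bigr\}.
\]

\begin{lemma}\label{duality}
Let $\E\xi>0$. There is a random variable $X$, finite and positive on $\{\xi>0\}$, such that $d\Q_\xi:=\xi X^\alpha\,d\Prob/J_t(\xi)$ is a probability on $\F_t$ and the following hold.
\begin{itemize}
\item[(a)] If $\pi$ is $\eta$-optimal for $J_t(\xi)$, then $\E[\xi\,|(V_t^\pi)^\alpha-X^\alpha|]\le C(\eta+\sqrt\eta)J_t(\xi)$.
\item[(b)] $\E_{\Q_\xi}[V_t^\pi/X]\le1$ for every $\pi$.
\item[(c)] For every bounded $\F_t$-measurable $\psi\ge0$,
\begin{equation}\label{sandwich}
\bigl(\E_{\Q_\xi}\psi^a\bigr)^{1/a}\le\frac{J_t(\psi\xi)}{J_t(\xi)}\le\bigl(\E_{\Q_\xi}\psi^b\bigr)^{1/b}.
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
Write $J=J_t(\xi)$ and omit the index $t$. For $x,y>0$,
\[
\frac1\alpha\Bigl[\Bigl(\frac{x+y}2\Bigr)^\alpha-\frac{x^\alpha+y^\alpha}2\Bigr]\ge c\,\frac{(x^\alpha-y^\alpha)^2}{x^\alpha+y^\alpha}.
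\]
Indeed, the quotient of the two sides is a positive continuous function of $y/x\in(0,1)$, with positive limits at both ends. Let $V$ and $V'$ be $\eta$- and $\eta'$-optimal. Since $(V+V')/2$ is a wealth, this inequality and the Cauchy--Schwarz inequality give
\[
\E[\xi\,|V^\alpha-V'^\alpha|]\le CJ\sqrt{(\eta+\eta')(2+\eta+\eta')}.
\]
So along an optimizing sequence $V^k$, the powers $(V^k)^\alpha$ converge in $L^1(\xi\Prob)$. Write the limit as $X^\alpha$. Then (a) holds and $\E[\xi X^\alpha]=J$. On $\{\xi>0\}$ we have $X<\infty$ by \eqref{beta}, and $X>0$ if $\alpha<0$.

For any wealth $V$ and $s>0$, the quotient $(V^k+sV)/(1+s)$ is a wealth. Let $k\to\infty$, using Fatou's lemma if $\alpha>0$ and uniform integrability if $\alpha<0$. This gives
\[
\E\Bigl[\xi\,\frac{(X+sV)^\alpha-X^\alpha}{\alpha s}\Bigr]\le J\,\frac{(1+s)^\alpha-1}{\alpha s}.
\]
Monotone convergence as $s\downarrow0$ yields $\E[\xi X^{\alpha-1}V]\le J$. Hence $X>0$ on $\{\xi>0\}$, and (b) holds.

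Finally, $\E[\psi\xi V^\alpha]/J=\E_{\Q_\xi}[\psi(V/X)^\alpha]$, which tends to $\E_{\Q_\xi}\psi$ along $V^k$. If $\alpha>0$, H\"older's inequality and (b) bound it above by $(\E_{\Q_\xi}\psi^b)^{1/b}$ for every $V$. If $\alpha<0$, then $-\alpha a=1-a$, and
\[
\E_{\Q_\xi}\psi^a\le\bigl(\E_{\Q_\xi}[\psi(V/X)^\alpha]\bigr)^a\bigl(\E_{\Q_\xi}[V/X]\bigr)^{1-a}.
\]
By (b), this proves (c) in both cases.
\end{proof}

As a consequence, for bounded nonnegative weights,
\begin{equation}\label{subadd}
\xi^a\le\xi_1^a+\xi_2^a\quad\Longrightarrow\quad J_t(\xi)^a\le J_t(\xi_1)^a+J_t(\xi_2)^a .
\end{equation}
To see this, apply the left inequality of \eqref{sandwich} to the weight $\zeta=(\xi_1^a+\xi_2^a)^{1/a}$, with $\psi=\xi_1/\zeta$ and with $\psi=\xi_2/\zeta$, and add the $a$-th powers.

We measure the discrepancy between two portfolios by
\[
\Gamma_t(\pi,\pi'):=\frac18\int_0^t|\sigma_{\eps(s)}^\top(\pi_s-\pi_s')|_2^2\,ds+\int_0^t\!\int_E\ln\frac{1+\frac12(\pi_s+\pi'_s)\cdot f}{\sqrt{(1+\pi_s\cdot f)(1+\pi'_s\cdot f)}}\,\gamma(dy,ds)\ \ge0 .
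\]

\begin{lemma}\label{portfolios}
In the setting of Lemma \ref{duality}, let $Y=\min\{1,V^\pi_t/X,V_t^{\pi'}/X\}$. Then
\[
\E_{\Q_\xi}\min\{1,\Gamma_t(\pi,\pi')\}\le2\,\E_{\Q_\xi}[1-Y].
\]
\end{lemma}

\begin{proof}
The explicit formula for stochastic exponentials gives $V_t^{(\pi+\pi')/2}=(V_t^\pi V_t^{\pi'})^{1/2}e^{\Gamma_t}$. By Lemma \ref{duality}(b), $\E_{\Q_\xi}[Y(1+\Gamma_t)]\le1$. Now use $\min\{1,\Gamma_t\}\le Y\Gamma_t+1-Y$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
Let Assumptions \ref{A1} and \ref{A2} hold. There exist $\rho\in\R$, constants $c_*,C,\kappa>0$, and a positive H\"older continuous function $h$ on $\Sigma$ with $\max h=1$, such that the following hold for every prior $p$.
\begin{itemize}
\item[(a)] For all $t\geq0$, we have $\sup_\pi\E_p[(V_t^\pi)^\alpha h(p_t)/\alpha]=e^{\rho t}h(p)/\alpha$. For all $T\ge1$,
\[
\bigl|e^{-\rho T}v_T(p)-c_*h(p)\bigr|\le Ce^{-\kappa T}.
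\]
\item[(b)] There is a positive adapted process $\hat V$, depending on $p$ but not on the horizon, with the following property. If $\pi$ is $\eta$-optimal for \eqref{problem}, where $0\le\eta\le1$, then for $0\le t\le T-1$,
\begin{equation}\label{rate}
e^{-\rho t}\,\E_p\bigl|(V_t^\pi)^\alpha-\hat V_t^\alpha\bigr|\le C\bigl(\sqrt\eta+e^{-\kappa(T-t)}\bigr).
\end{equation}
\item[(c)] If $K$ is compact, or if $K$ is closed and every $\sigma_i\sigma_i^\top$ is invertible, then $\hat V$ is a modification of $V^{\hat\pi}$ for some $\hat\pi\in\A(p)$. Whenever such a $\hat\pi$ exists, the right side of \eqref{rate} also bounds
\[
e^{-\rho t}\,\E_p\bigl[\hat V_t^\alpha\min\{1,\Gamma_t(\pi,\hat\pi)\}\bigr].
\]
\end{itemize}
\end{theorem}

\begin{proof}
Part (a) is contained in Theorem \ref{PF} below, whose proof does not use (b) or (c). Extend $h$ and $v_T$ homogeneously to $\R^m_+$.

(b) Let $\xi=h(pM_t)$, so that $J_t(\xi)=e^{\rho t}h(p)$, and let $\hat V_t$ be the variable $X$ of Lemma \ref{duality}. By \eqref{cond},
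\[
\E_p[(V_T^\pi)^\alpha/\alpha]\le\E[v_{T-t}(pM_t)(V_t^\pi)^\alpha/\alpha].
\]
Apply (a) to $v_T$ and $v_{T-t}$. It follows that $\pi$ is $C(\eta+e^{-\kappa(T-t)})$-optimal for $J_t(\xi)$. Since $\xi\ge c|pM_t|$, Lemma \ref{duality}(a) gives \eqref{rate}, with $\kappa$ halved.

(c) The density of $\Q_\xi$ with respect to $\Prob_p$ lies between two constant multiples of $e^{-\rho t}\hat V_t^\alpha$. Also $(1-x)^+\le C|x^\alpha-1|$ for $x>0$. So the bound follows from Lemma \ref{portfolios} and \eqref{rate}.

For existence, let $\pi^k\in\A$ be $e^{-k}$-optimal for horizon $k$. The bounds \eqref{rate} are summable in $k$, so $V_t^{\pi^k}\to\hat V_t$, $\Prob_p$-a.s., for each $t$.

Suppose $K$ is compact. By Mazur's lemma, there are convex combinations of $\{\pi^l:l\ge k\}$ that converge in $L^2(e^{-t}dt\otimes\Prob_p)$, and almost everywhere, to some $\hat\pi\in\A$. They also converge at the event times, because $\gamma$ has a bounded intensity. Hence their wealths converge in probability to $V_t^{\hat\pi}$. Since $\ln V_t^\pi$ is concave in $\pi$, we get $V_t^{\hat\pi}\ge\hat V_t$. Lemma \ref{duality}(b) forces equality.

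In the other case, $\Gamma_t(\pi,\pi')\ge c\int_0^t|\pi_s-\pi_s'|_2^2ds$. By Lemma \ref{portfolios}, $(\pi^k)$ is Cauchy in probability in each $L^2[0,t]$. Its limit $\hat\pi$ lies in $\A(p)$, and the wealths converge along a subsequence as before.
\end{proof}

\begin{remark}
Since $\E_p[\hat V_t^\alpha h(p_t)]=e^{\rho t}h(p)$, estimate \eqref{rate} bounds a relative error. Irreducibility cannot simply be omitted. Take $K=\{0\}$ and two regimes, with $0$ leading at rate $\lambda$ to the absorbing regime $1$, and with $\alpha r_0-\lambda=\alpha r_1$. Then $v_T(e_0)=(1+\lambda T)e^{\alpha r_1T}$, so (a) fails.
\end{remark}

\section{Likelihood matrices and the Bellman semigroup}

The usual route to ergodicity of a filter is a contraction by $M_t$ in Hilbert's projective metric. The model of \cite{LS} already shows that this route is closed.

\begin{example}
Let the chain run through the cycle $0\to1\to\dots\to m-1\to0$, with a price jump at each switch. Let $(r_i,\mu_i)$ be independent of $i$, and let the mark distributions be equivalent. Then $M_t$ is a permutation matrix times a positive diagonal matrix, hence an isometry for Hilbert's metric. If $m=4$ and regimes $i$ and $i+2$ have the same parameters, the filter retains the prior odds of regime $0$ against regime $2$ forever.
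\end{example}

We use instead the pseudometric $d(p,p')=\|p-p'\|\le2$ on $\Sigma$, which compares predictions. Since $\R^m/\mathcal N$ has finite dimension,
\begin{equation}\label{lift}
\text{for every }z\text{ there is }y\text{ with }z-y\in\mathcal N\text{ and }|y|\le C\|z\|.
\end{equation}

Let $z\wedge w$ denote the signed measure $\Prob_z\otimes\Prob_w-\Prob_w\otimes\Prob_z$, with the total variation norm. These measures span a copy of the exterior square of $\R^m/\mathcal N$. A matrix $A\in\mathcal M$ acts on it by $z\wedge w\mapsto zA\wedge wA$. Let $\Delta(A)$ be the square root of the norm of this operator, with $\Delta=0$ if the space is trivial. Then $\Delta$ is continuous, homogeneous and submultiplicative, and $\Delta(A)\le C|\bar pA|$.

For $p,p'\in\Sigma$ we have $d(p,p')\le\|p\wedge p'\|\le2d(p,p')$. The first inequality follows by taking a marginal, and the second from $p\wedge p'=p\wedge(p'-p)$. Hence, if $pA$ and $p'A$ are nonzero,
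\begin{equation}\label{wedge}
d([pA],[p'A])\le\frac{2\Delta(A)^2}{|pA|\,|p'A|}\,d(p,p').
\end{equation}
By Assumption \ref{A1}, $c_0:=\min_{i,j}\Prob_i(\eps(1)=j)>0$.

\begin{lemma}\label{merge}
We have $\E\Delta(M_t)\to0$ as $t\to\infty$. Moreover, for each $\eta>0$ there are $\ell>0$ and a Borel set $\Sigma_0\subset\Sigma$ of $d$-diameter at most $\eta$ such that $\inf_{p\in\Sigma}\Prob_p(p_\ell\in\Sigma_0)>0$.
\end{lemma}

\begin{proof}
Let $L_i=d\Prob_i/d\Prob$ on the whole path space, and $L_{i,t}=\E[L_i\mid\F_t]\le m$. Put $z_i=e_iM_t-L_{i,t}\,\bar pM_t$. By \eqref{split} and martingale convergence, $\E\|z_i\|=\E|L_i-L_{i,t}|\to0$. Furthermore,
\[
e_iM_t\wedge e_jM_t=L_{i,t}\,\bar pM_t\wedge z_j+z_i\wedge e_jM_t .
\]
Thus $\Delta(M_t)^2\le C\sum_i\|z_i\|$, which proves the first claim.

Choose $\delta>0$ with $8m\delta^2/c_0\le\eta/3$. Then choose $s$ so large that
\[
\Prob_0\bigl(\Delta(M_s)>\delta|e_0M_s|\bigr)\le\E\Delta(M_s)/\delta<1 .
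\]
Cover $\Sigma$ by finitely many Borel sets of $d$-diameter at most $\eta/3$. For one of them, $\Sigma'$, the event
\[
G=\{e_0M_s\ne0,\ \Delta(M_s)\le\delta|e_0M_s|,\ [e_0M_s]\in\Sigma'\}
\]
has $\Prob_0(G)>0$. Let $\Sigma_0$ be the closed $\eta/3$-neighbourhood of $\Sigma'$.

Put $w=pM_1(\omega)$. Then $|w|\le m$, and its coordinate $w_0$ has mean at least $c_0$. If $w_0\ge c_0/2$ and $\omega'\in G$, then \eqref{wedge}, applied to $[w]$ and $e_0$, shows that $[wM_s(\omega')]\in\Sigma_0$. By \eqref{cocycle},
\[
\Prob_p(p_{1+s}\in\Sigma_0)\ge\E[w_0\one_{\{w_0\ge c_0/2\}}]\,\Prob_0(G)\ge\tfrac12c_0\,\Prob_0(G).\qedhere
\]
\end{proof}

For a nonnegative homogeneous Borel function $g$ on $\R_+^m$ that is bounded on $\Sigma$, define the \emph{Bellman operator}
\[
\T_tg(z):=J_t\bigl(g(zM_t)\bigr).
\]
Let $\C$ be the class of nonzero, homogeneous, nondecreasing functions $g:\R_+^m\to\R_+$ such that $g^a$ is subadditive, and $g(z)=g(w)$ whenever $z-w\in\mathcal N$. It contains $|\cdot|$, and $v_T=\T_T|\cdot|$. Put $\C_1=\T_1\C$ and $N_t=J_t(1)=v_t(\bar p)$.

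\begin{lemma}\label{class}
The operators $\T_t$ form a semigroup on $\C$. For $g\in\C$,
\begin{equation}\label{holder}
g(z)\le mg(\bar p)|z|,\qquad|g(z)^a-g(w)^a|\le Cg(\bar p)^a\|z-w\|^a .
\end{equation}
For $g\in\C_1$ and $t\ge0$,
\begin{equation}\label{harnack}
c\,g(\bar p)N_t|z|\le\T_tg(z)\le C\,g(\bar p)N_t|z| .
\end{equation}
\end{lemma}

\begin{proof}
The first bound in \eqref{holder} follows from $z\le m|z|\bar p$. For the second, take $y$ for $z-w$ as in \eqref{lift}. Then
\[
g(z)^a\le g(z+y^-)^a=g(w+y^+)^a\le g(w)^a+g(y^+)^a .
\]
In particular $g$ is continuous.

Subadditivity gives a $j$ with $g(e_j)\ge cg(\bar p)$, and $g(zM_t)\ge g(e_j)(zM_t)_j$. So $\T_tg\neq0$ by \eqref{lower}. The other defining properties of $\C$ are preserved by \eqref{subadd} and because $M_t\in\mathcal M$. The semigroup property is Lemma \ref{dpp}.

For $p\in\Sigma$ we have $\E(pM_1)_j\ge c_0$. So \eqref{lower} and \eqref{holder} give $cg(\bar p)\le\T_1g(p)\le Cg(\bar p)$. This proves \eqref{harnack} for $t=0$. If $g\in\C_1$, then $|\bar pM_t|=1$ shows that $\T_tg(\bar p)$ lies between $cg(\bar p)N_t$ and $Cg(\bar p)N_t$. Since $\T_tg\in\C_1$, the case $t=0$ now gives the general case.
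\end{proof}

For $g\in\C_1$ and $p\in\Sigma$, let $\Q^g_{t,p}$ be the probability $\Q_\xi$ for $\xi=g(pM_t)$. For all $t,\delta>0$ there is $c(t,\delta)>0$, independent of $g$ and $p$, such that for $G\in\F_t$,
\begin{equation}\label{minor}
\Prob_p(G)\ge\delta\quad\Longrightarrow\quad\Q^g_{t,p}(G)\ge c(t,\delta).
\end{equation}
Indeed, \eqref{sandwich} and \eqref{harnack} give $\Q^g_{t,p}(G)^{1/b}\ge cJ_t(|pM_t|\one_G)/N_t$, and \eqref{lower} applies.

The next result turns the merging of Lemma \ref{merge} into exponential merging for the optimizing investor.

\begin{proposition}\label{decay}
For all $t\ge0$, $J_t(\Delta(M_t))\le Ce^{-\kappa t}N_t$.
\end{proposition}

\begin{proof}
Put $\Phi_t(A)=J_t(\Delta(AM_t))$. Let $\chi_t$ be the least constant such that $\Phi_t(A)\le\chi_tv_t(\bar pA)$ for all $A\in\mathcal M$. Since $\Delta(A)\le C|\bar pA|$, the $\chi_t$ are bounded. Let $t\ge1$, so that $v_t\in\C_1$. Submultiplicativity and \eqref{harnack} give a constant $C_1$ such that, for $A\ne0$,
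\begin{equation}\label{improve}
\Phi_t(A)\le\Delta(A)\Phi_t(I)\le\Delta(A)\chi_tN_t\le C_1\frac{\Delta(A)}{|\bar pA|}\,\chi_tv_t(\bar pA).
\end{equation}
Scale $A$ so that $p:=\bar pA\in\Sigma$, and let $G=\{2C_1\Delta(AM_\ell)\le|pM_\ell|\}$. Then
\[
\Prob_p(G^c)=\E[|pM_\ell|\one_{G^c}]\le2C_1\Delta(A)\,\E\Delta(M_\ell)\le C\,\E\Delta(M_\ell).
\]
By Lemma \ref{merge}, we can fix $\ell$, independent of $A$ and $t$, that makes this at most $1/2$.

By \eqref{improve} on $G$ and the definition of $\chi_t$ off $G$, we have $\Phi_t(AM_\ell)\le\chi_t(1-\frac12\one_G)v_t(pM_\ell)$. Lemma \ref{dpp} and \eqref{sandwich} now yield
\[
\Phi_{t+\ell}(A)=J_\ell\bigl(\Phi_t(AM_\ell)\bigr)\le\chi_t\bigl[1-(1-2^{-b})\Q^{v_t}_{\ell,p}(G)\bigr]^{1/b}v_{t+\ell}(p).
\]
By \eqref{minor}, $\chi_{t+\ell}\le(1-c)\chi_t$. Thus $\chi_t\le Ce^{-\kappa t}$, and we take $A=I$.
\end{proof}

Put $\theta=a/2$. For a function $\phi$ on $\Sigma$, let $\osc\phi$ be its oscillation and $|\phi|_\theta$ its $\theta$-H\"older constant with respect to $d$. For $g\in\C_1$ define the Markov operator
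\[
\Pi_t^g\phi(p):=\E_{\Q^g_{t,p}}\phi([pM_t]).
\]

\begin{lemma}\label{LY}
There is $C_2\geq1$ such that, for all $g\in\C_1$, $t>0$ and H\"older $\phi$,
\[
|\Pi_t^g\phi|_\theta\le C_2\osc\phi+C_2e^{-\kappa t}|\phi|_\theta .
\]
\end{lemma}

\begin{proof}
Normalize $g(\bar p)=1$. Fix $p,p'$ and put $\delta=d(p,p')$, $\xi=g(pM_t)$, $\xi'=g(p'M_t)$, $\Q=\Q_\xi$ and $\Q'=\Q_{\xi'}$. The case $\delta=0$ is immediate, so let $\delta>0$.

By \eqref{lift}, $\|(p-p')M_t\|\le C\delta$. So $|\xi^a-\xi'^a|\le C\delta^a$ by \eqref{holder}. For $1\le\psi\le2$, \eqref{subadd} then gives
\[
|J_t(\psi\xi)^a-J_t(\psi\xi')^a|\le C\delta^aN_t^a .
\]
Both values of $J_t$ lie between $cN_t$ and $CN_t$ by \eqref{harnack}. Therefore
\[
\Bigl|\frac{J_t(\psi\xi)}{J_t(\xi)}-\frac{J_t(\psi\xi')}{J_t(\xi')}\Bigr|\le C\delta^a .
\]
Take $\psi=1+s\one_G$, with $G\in\F_t$ and $s=(\delta/2)^\theta$. By \eqref{sandwich}, the two quotients equal $1+s\Q(G)+O(s^2)$ and $1+s\Q'(G)+O(s^2)$. Hence $\sup_G|\Q(G)-\Q'(G)|\le C\delta^\theta$, uniformly in $t$.

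Next, apply the left inequality of \eqref{sandwich} to truncations of $\Delta(M_t)/|pM_t|$. By Proposition \ref{decay},
\[
\E_\Q\Bigl(\frac{\Delta(M_t)}{|pM_t|}\Bigr)^{a}\le C\Bigl(\frac{J_t(\Delta(M_t))}{N_t}\Bigr)^a\le Ce^{-\kappa t},
\]
and likewise for $\Q'$ and $p'$. Let $\Q''$ be the minimum of the measures $\Q$ and $\Q'$. Since $2\theta=a$, \eqref{wedge} and the Cauchy--Schwarz inequality give
\[
\int d([pM_t],[p'M_t])^\theta\,d\Q''\le Ce^{-\kappa t}\delta^\theta .
\]
The measures $\Q-\Q''$ and $\Q'-\Q''$ have the same mass, at most $C\delta^\theta$. They contribute at most $C\delta^\theta\osc\phi$ to $|\Pi_t^g\phi(p)-\Pi_t^g\phi(p')|$, while $\Q''$ contributes at most $Ce^{-\kappa t}\delta^\theta|\phi|_\theta$.
\end{proof}

\begin{lemma}\label{block}
There are $s,\ell,w>0$ and $\lambda\in(0,1)$ such that, for all $g,g'\in\C_1$, the operator $\Pi^{g'}_\ell\Pi_s^g$ contracts the seminorm $\osc\phi+w|\phi|_\theta$ by the factor $\lambda$.
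\end{lemma}

\begin{proof}
Choose $\eta\in(0,1]$ with $C_2\eta^\theta\le1/2$, and take $\ell$ and $\Sigma_0$ from Lemma \ref{merge}. By \eqref{minor}, every measure $\Pi_\ell^{g'}(p,\cdot)$ gives $\Sigma_0$ mass at least some $c_1\in(0,1)$.

Let $\phi_1=\Pi_s^g\phi$, $\phi_2=\Pi_\ell^{g'}\phi_1$ and $\delta=C_2e^{-\kappa s}$. Then $\osc\phi_1\le\osc\phi$ and $|\phi_1|_\theta\le C_2\osc\phi+\delta|\phi|_\theta$. Consequently,
\begin{align*}
\osc\phi_2&\le(1-c_1)\osc\phi_1+c_1\eta^\theta|\phi_1|_\theta\le(1-c_1/2)\osc\phi+\delta|\phi|_\theta,\\
|\phi_2|_\theta&\le C_2\osc\phi_1+C_2|\phi_1|_\theta\le2C_2^2\osc\phi+C_2\delta|\phi|_\theta .
\end{align*}
Take $w=c_1/(8C_2^2)$, and then $s$ so large that $\delta(1+wC_2)\le w/2$. The claim holds with $\lambda=1-c_1/4$.
\end{proof}

For functions that are positive on $\Sigma$, put $d_H(g,g')=\osc\ln(g'/g)$. The operators $\T_t$ are monotone and homogeneous, so they do not increase $d_H$.

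\begin{theorem}\label{PF}
There are $\rho\in\R$ and $h\in\C_1$, with $\max_\Sigma h=1$, such that $\T_th=e^{\rho t}h$ for all $t\ge0$. For every $g\in\C$ there is $c(g)>0$ such that
\[
\sup_\Sigma\Bigl|\ln\frac{e^{-\rho t}\T_tg}{c(g)h}\Bigr|\le d_H(\T_tg,h)\le Ce^{-\kappa t},\qquad t\ge1,
\]
where $C$ and $\kappa$ do not depend on $g$.
\end{theorem}

\begin{proof}
Let $D(t)=\sup\{d_H(\T_tg,\T_tg'):g,g'\in\C_1\}$. It is nonincreasing, and finite by \eqref{harnack}. Take $g,g'\in\C_1$ with $g(\bar p)=g'(\bar p)=1$, and put $\phi_t=\T_tg'/\T_tg$ on $\Sigma$. By Lemma \ref{class}, $c\le\phi_0\le C$ and $|\phi_0|_\theta\le C$. By \eqref{sandwich},
\[
\phi_{t+u}^a\ge\Pi_u^{\T_tg}(\phi_t^a),\qquad\phi_{t+u}^b\le\Pi_u^{\T_tg}(\phi_t^b).
\]
Iterate these inequalities with $u$ equal alternately to the $s$ and $\ell$ of Lemma \ref{block}, and put $L=s+\ell$. We obtain a Markov kernel $\Pi$, a product of $k$ of the operators in that lemma, such that
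\[
(\Pi\phi_0^a)^{1/a}\le\phi_{kL}\le(\Pi\phi_0^b)^{1/b}.
\]
Both $\Pi\phi_0^a$ and $\Pi\phi_0^b$ have oscillation at most $C\lambda^k$. Hence, with $\nu=\Pi(\bar p,\cdot)$,
\begin{equation}\label{gap}
\osc\ln\phi_{kL}\le\Bigl[\frac1b\ln\nu(\phi_0^b)-\frac1a\ln\nu(\phi_0^a)\Bigr]+C\lambda^k .
\end{equation}

Let $x=d_H(g,g')$. The bracket is unchanged if $\phi_0$ is rescaled so that $1\le\phi_0\le e^x$. Then $\phi_0^b\le e^{(b-a)x}\phi_0^a$ and $\nu(\phi_0^a)\geq1$, so the bracket is at most $(1-a/b)x$. Also, Hoeffding's lemma and Jensen's inequality give
\[
\ln\nu(\phi_0^b)\le b\,\nu(\ln\phi_0)+b^2x^2/8,\qquad\ln\nu(\phi_0^a)\ge a\,\nu(\ln\phi_0).
\]
So the bracket is at most $bx^2/8$. Applying \eqref{gap} to $\T_tg$ and $\T_tg'$, we get
\begin{equation}\label{recursion}
D(t+kL)\le\min\Bigl\{\Bigl(1-\frac ab\Bigr)D(t),\ \frac b8D(t)^2\Bigr\}+C\lambda^k .
\end{equation}
Letting $k\to\infty$ and then $t\to\infty$, the first bound shows that $D(t)\to0$. The second shows that $y_k:=D(kL)+\lambda^{k/2}$ satisfies $y_{2k}\le C_3y_k^2$ for a constant $C_3$. Choose $k_0\geq1$ with $C_3y_{k_0}\le1/2$. Then $C_3y_{2^jk_0}\le2^{-2^j}$ for all $j$. Since $D$ is nonincreasing, $D(t)\le Ce^{-\kappa t}$.

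For $g\in\C_1$ we have $d_H(\T_tg,\T_{t+u}g)\le D(t)$. So $\T_tg/\max_\Sigma\T_tg$ converges uniformly on $\Sigma$ to a positive $h\in\C$, and $d_H(\T_uh,h)=0$ for all $u$. The constant $\T_uh/h$ is multiplicative in $u$, and is bounded for $u\le1$. It therefore equals $e^{\rho u}$ for some $\rho$. In particular $h\in\C_1$.

Finally, let $g\in\C$ and $t\ge1$. Then $d_H(\T_tg,h)\le D(t-1)$. The maximum of $e^{-\rho t}\T_tg/h$ is nonincreasing in $t$ and its minimum is nondecreasing. Their common limit is $c(g)$.
\end{proof}

\section{Examples and applications}

\subsection{The pure-jump model}

Let all $\sigma_i$ vanish. Then $(r_{\eps(t)},\mu_{\eps(t)})$ can be read off the prices. Without changing the investor's information, we count each change of this pair as an event, and record the pair's new value in every mark. Let the prior be concentrated on regimes with a common pair $(r,\mu)$, as it is when the initial regime is known.

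Write $\Lambda_{ij}(dy)=\Lambda(y)_{ij}F(dy)$, with $F=\sum_i\Lambda_i$. The filter is continuous between events, and jumps to $[p_{t-}\Lambda(y)]$ at an event with mark $y$. The compensator of $\gamma$ in the observation filtration is $|p_{t-}\Lambda(y)|F(dy)\,dt$; see \cite{Br}. Let $\tilde\mu(p)$ be the common value of $\tilde\mu_i$ on the support of $p$, and define
\[
H(\pi,p):=\pi\cdot\tilde\mu(p)+\frac1\alpha\int_E\bigl[(1+\pi\cdot f(y))^\alpha-1\bigr]\frac{h(p\Lambda(y))}{h(p)}\,F(dy).
\]

\begin{proposition}\label{feedback}
Suppose that $\hat\pi\in\A$ and that $\hat\pi_t$ maximizes $H(\cdot,p_{t-})$ over $K$ for all $t$. Then $\hat V$ is a modification of $V^{\hat\pi}$. If $K$ is compact, such a portfolio exists and can be taken of the form $\hat\pi_t=\bar\pi(p_{t-})$.
\end{proposition}

\begin{proof}
The last claim follows by measurable selection, since $H$ is upper semicontinuous. For the first, work under $\Prob_p$ on a finite time interval. Put
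\[
Z_t^\pi=e^{-\rho t}(V_t^\pi)^\alpha h(p_t)/h(p),
\]
and define $\hat Z$ likewise from $\hat V$.

The integral $\int(1+\hat\pi_t\cdot f)^\alpha|p_{t-}\Lambda|\,dF$ is bounded. For $\alpha>0$ this is because $\hat\pi$ is bounded; for $\alpha<0$ use also $H(\hat\pi_t,p_{t-})\ge0$. Now $\sup_{s\le t}Z_s^{\hat\pi}$ is at most a constant times the product of $1+(1+\hat\pi\cdot f)^\alpha$ over the events up to time $t$. It is therefore integrable.

By \eqref{cond} and Theorem \ref{main}(a), $Z^{\hat\pi}/\alpha$ is a supermartingale. Its jump times are totally inaccessible. So its multiplicative decomposition reads $Z^{\hat\pi}=e^{-\alpha G}L$, where $L$ is a positive local martingale and $G$ is continuous and nondecreasing with $G_0=0$.

Let $\pi\in\A$ be cushioned. By the product rule, $e^{\alpha G}Z^\pi/\alpha=L\,(V^\pi/V^{\hat\pi})^\alpha/\alpha$ has drift
\[
e^{\alpha G_t}Z_{t-}^\pi\bigl(H(\pi_t,p_{t-})-H(\hat\pi_t,p_{t-})\bigr)dt\le0 .
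\]
This process is bounded below, so $\E_p[e^{\alpha G_t}Z_t^\pi]/\alpha\le1/\alpha$. Pass to the limit along an optimizing sequence for $J_t(h(pM_t))$, using Lemma \ref{duality}(a) and, if $\alpha>0$, Fatou's lemma. Since $\E_p\hat Z_t=1$, we find
\[
\E_p\bigl[\hat Z_t(e^{\alpha G_t}-1)/\alpha\bigr]\le0 .
\]
Thus $G_t=0$, and $Z^{\hat\pi}$ is a martingale. So $\hat\pi$ is optimal for $J_t(h(pM_t))$, and $V_t^{\hat\pi}=\hat V_t$ by Lemma \ref{duality}(a).
\end{proof}

For one stock, an interior maximizer $\bar\pi$ solves
\[
\mu-r+\int_E\frac{f(y)}{[1+\bar\pi f(y)]^{1-\alpha}}\,\frac{h(p\Lambda(y))}{h(p)}\,F(dy)=0 .
\]
The first-order condition in \cite[Section 5.2]{LS} is the special case in which the regime is observed and $h$ takes the same value at all vertices.

\subsection{Regularly varying utility}

The same limit attracts investors whose utility resembles a power only at large wealth. Regular variation appears in \cite{HR,DRB} for independent returns and for complete markets.

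\begin{theorem}\label{general}
Let Assumptions \ref{A1} and \ref{A2} hold. Let $U:(0,\infty)\to\R$ be continuous and nondecreasing, with $U(xy)/U(y)\to x^\alpha$ as $y\to\infty$, for every $x>0$. Suppose that $\pi^T$ is $\eta_T$-optimal for $\sup_\pi\E_pU(V_T^\pi)$, where $\eta_T\to0$. Then $V_t^{\pi^T}\to\hat V_t$ in $\Prob_p$-probability as $T\to\infty$, for every $t$. If $\hat V$ is generated by a portfolio $\hat\pi$, then also $\Gamma_t(\pi^T,\hat\pi)\to0$ in $\Prob_p$-probability.
\end{theorem}

Other initial capitals are covered by rescaling the argument of $U$.

\begin{proof}
If $\alpha>0$, then $U$ is eventually positive. If $\alpha<0$, then $U$ is negative everywhere. Fix $\beta'\in(\max\{\alpha,0\},\beta)$. Potter's bound \cite[Theorem 1.5.6]{BGT} states that $|U(xy)|\le2x^{\beta'}|U(y)|$ for all $x\ge1$ and all large $y$. So Lemma \ref{dpp} applies to
\[
\vartheta_T(x,z):=\sup_{\pi\in\A}\E[U(xV_T^\pi)|zM_T|].
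\]
For large $T$, the homogeneous function $g_T:=\alpha\vartheta_T(1,\cdot)$ is positive on $\Sigma$. Put $m_T=\sup_\Sigma g_T<\infty$.

\emph{Step 1: asymptotic homogeneity in wealth.} Fix $x,y>0$ and $s\in(0,1)$. For any wealth $V$, put $V'=(1-s)V_T+sB_T\ge se^{r_*T}$. Uniformly in $V$ and in the path,
\[
U(xV')=(1+o(1))\Bigl(\frac{(1-s)x}y\Bigr)^\alpha U\Bigl(\frac{yV'}{1-s}\Bigr),\qquad U\Bigl(\frac{yV'}{1-s}\Bigr)\ge U(yV_T).
\]
Hence $\vartheta_T(x,p)\ge(1+o(1))((1-s)x/y)^\alpha\vartheta_T(y,p)$. Exchanging $x$ and $y$ and letting $s\to0$, we get
\begin{equation}\label{homog}
\vartheta_T(x,p)/\vartheta_T(1,p)\to x^\alpha .
\end{equation}
The convergence is uniform in $p\in\Sigma$ and, by monotonicity, locally uniform in $x$. For $x\ge1$ and large $T$, the quotient lies in $[0,4x^{\beta'}]$. This is clear for $\alpha<0$. For $\alpha>0$ it follows from $U(xV_T)\le2(2x)^{\beta'}U((V_T+B_T)/2)$.

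\emph{Step 2: asymptotic dynamic programming.} Fix $t$ and $s>0$, and let $X^\pi=V_t^\pi+sB_t$. By Step 1 and \eqref{beta}, uniformly in $\pi$ and $p$,
\begin{equation}\label{approx}
\E[\vartheta_T(X^\pi,pM_t)]=\E[(X^\pi)^\alpha g_T(pM_t)]/\alpha+o(m_T).
\end{equation}
Take suprema over $\pi$, noting that $X^\pi/(1+s)$ is a wealth. By Lemma \ref{dpp}, the left side then lies between $\vartheta_{T+t}(1,p)$ and $\vartheta_{T+t}(1+s,p)$. The first term on the right lies between $\T_tg_T(p)/\alpha$ and $(1+s)^\alpha\T_tg_T(p)/\alpha$. Since $s$ is arbitrary, \eqref{homog} gives
\begin{equation}\label{asym}
g_{T+t}=\T_tg_T+o(m_T)\quad\text{uniformly on }\Sigma .
\end{equation}

\emph{Step 3: compactness.} We claim that, uniformly over nonnegative $z\le z_1+z_2$ in a bounded set,
\begin{equation}\label{asub}
g_T(z)^a\le g_T(z_1)^a+g_T(z_2)^a+o(m_T^a).
\end{equation}
If $\alpha>0$, then $U(V_T+sB_T)\ge\max\{0,U(V_T)\}$ for fixed $s>0$ and large $T$. So $\vartheta_T(1,z)\le\vartheta_T(1+s,z_1)+\vartheta_T(1+s,z_2)$, and \eqref{homog} gives the claim.

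If $\alpha<0$, split the capital between two strategies to get $\vartheta_T(1,z)\ge\vartheta_T(s,z_1)+\vartheta_T(1-s,z_2)$. The claim follows from \eqref{homog} and the identity
\[
\inf_{0<s<1}\{s^\alpha x_1+(1-s)^\alpha x_2\}=(x_1^a+x_2^a)^{1/a},\qquad x_1,x_2\ge0 .
\]
Indeed, by Dini's theorem, the infimum over $[\delta,1-\delta]$ tends to this value as $\delta\to0$, uniformly for bounded $x_1,x_2$.

The function $g_T$ is invariant under $\mathcal N$. So the proof of \eqref{holder}, with \eqref{asub}, gives
\[
|g_T(p)^a-g_T(p')^a|\le m_T^a\bigl(Cd(p,p')^a+o(1)\bigr).
\]
By the Arzel\`a--Ascoli argument, every sequence $T\to\infty$ has a subsequence along which $g_T/m_T$ converges uniformly on $\Sigma$. By \eqref{asub}, the limit belongs to $\C$.

\emph{Step 4: conclusion.} Fix $t\ge1$. Along a subsequence of any given sequence, $g_{T-t}/m_{T-t}\to g\in\C$. By \eqref{subadd}, $\T_t$ is continuous for uniform convergence, so \eqref{asym} gives $g_T/m_{T-t}\to\T_tg$. Theorem \ref{PF} now yields $\limsup_Td_H(g_T,h)\le Ce^{-\kappa t}$. Since $t$ is arbitrary, $g_T/m_T\to h$. Consequently $g_T/m_{T-t}\to e^{\rho t}h$ for every $t\geq0$.

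Apply \eqref{cond} and \eqref{approx} to $\pi^T$, and divide by $m_{T-t}$. This gives
\[
e^{\rho t}h(p)/\alpha\le\E[(X^{\pi^T})^\alpha h(pM_t)]/\alpha+o(1).
\]
So $(V_t^{\pi^T}+sB_t)/(1+s)$ is $(O(s)+o(1))$-optimal for $J_t(h(pM_t))$. Apply Lemma \ref{duality}(a), and let $T\to\infty$ and then $s\to0$. We obtain $V_t^{\pi^T}\to\hat V_t$ in probability. Lemma \ref{portfolios} gives the last claim.
\end{proof}

\subsection{Fractional power utility with consumption}

We return to the problem of \cite[Section 5.2]{LS}. Let $\alpha\in(0,1)$. With consumption rate $c_t$, the wealth is $X_t=V_t^\pi(1-\int_0^tc_s/V_s^\pi\,ds)$, and it must stay nonnegative. Put
\[
w_T(p):=\sup_{(\pi,c)}\E_p\Bigl[\int_0^Tc_t^\alpha\,dt+X_T^\alpha\Bigr].
\]

\begin{corollary}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $0<\alpha<1$. Then $d_H(w_T,h)\le Ce^{-\kappa T}$ for large $T$. For each $t$ there is $C_t$ such that, for large $T$, every $\eta$-optimal pair with $\eta\le1$ satisfies
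\[
\E_p|(V_t^\pi)^\alpha-\hat V_t^\alpha|+\E_p|X_t^\alpha-\hat V_t^\alpha|\le C_t\bigl(\sqrt\eta+e^{-\kappa T}\bigr).
\]
\end{corollary}

\begin{proof}
Write $c=kV^\pi$, where $k\ge0$ is predictable and $\int_0^Tk_s\,ds\le1$ on every path. By H\"older's inequality, $\int_0^Tc_s^\alpha ds\le T^{1-\alpha}\sup_{s\le T}(V^\pi_s)^\alpha$. Since $\alpha<\beta$, the maximal inequality for the supermartingale behind \eqref{beta} gives $w_T\le Ce^{CT}$ on $\Sigma$. The homogeneous extension of $w_T$ is a supremum of nonnegative linear functionals of $\Prob_z$, so it belongs to $\C$.

Condition at time $t$ as in Lemma \ref{dpp}. The value of any pair is then at most
\begin{equation}\label{cons}
w_t(p)+\E[X_t^\alpha w_{T-t}(pM_t)].
\end{equation}
Pasting, with no consumption before time $t$, gives a lower bound. Together they yield, on $\Sigma$,
\[
e^{\alpha r_*T}\le\T_tw_{T-t}\le w_T\le w_t+\T_tw_{T-t}.
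\]
Take $t=\delta T$, with $\delta>0$ so small that $e^{-\alpha r_*T}w_{\delta T}$ decays exponentially. Theorem \ref{PF} then gives the first claim.

Now fix $t$ and let $\xi=h(pM_t)$. By \eqref{cons} and the first claim, an $\eta$-optimal pair satisfies
\[
(1-\eta-C_te^{-\kappa T})J_t(\xi)\le\E[\xi X_t^\alpha]\le\E[\xi(V_t^\pi)^\alpha]\le J_t(\xi).
\]
Since $X_t\le V_t^\pi$, the second claim follows from Lemma \ref{duality}(a).
\end{proof}

\end{document}
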